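\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}

\title{Encoded L-BFGS Needs Redundancy Linear in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoded optimization tolerates stragglers by storing a redundant linear encoding of a least-squares problem and using, in each iteration, whichever nodes answer first. Karakus, Sun, Diggavi and Yin proposed running L-BFGS in this way with a small constant redundancy. We show that no constant is enough in the worst case. For \emph{every} encoding matrix of redundancy $\beta$ on a large enough network, changing stragglers can drive the objective to infinity on a consistent two-variable problem of condition number $O(\sigma\beta)$, where $\sigma$ is the memory length. Longer memory is no remedy: for Gaussian codes with the prescribed step size, condition number $O(\beta)$ suffices for divergence at every $\sigma$. We also prove a matching convergence theorem. For distortion $\epsilon$, condition number $Q$ and $\sigma\le Q$, the worst-case approximation ratio is $1+\Theta(\epsilon^2Q)$ until $\epsilon$ reaches order $Q^{-1/2}$, and is infinite beyond that order. The previous guarantee required $\epsilon=O(1/Q)$.
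\end{abstract}

\section{Introduction}

A synchronous distributed solver runs at the speed of its slowest node unless it can discard late results. Karakus, Sun, Diggavi and Yin \cite{KSDY} make this possible for the problem
\begin{equation}\label{eq:ls}
\min_{w\in\R^p} f(w):=\tfrac12\|Xw-y\|^2,\qquad X\in\R^{n\times p},
\end{equation}
by spreading $(SX,Sy)$ over $m$ nodes, where $S\in\R^{\beta n\times n}$. Each iteration of gradient descent or L-BFGS then uses a fraction $\eta$ of the nodes. Their guarantees hold for all data and all straggler patterns, provided that every admissible set of nodes preserves squared norms up to a factor $1\pm\epsilon$. Gaussian codes achieve $\epsilon=O(\beta^{-1/2})$ whatever the size of the network. The experiments in \cite{KSDY} use L-BFGS, with redundancy as low as $2$.

The dependence on the condition number $Q$ of $X^\top X$ is less favorable. The rate in the L-BFGS guarantee \cite[Theorem~2]{KSDY} is at least $\frac{1+\epsilon}{1-\epsilon}(1-\frac1Q)$. The guarantee is therefore informative only if $\epsilon<1/(2Q-1)$, which for Gaussian codes means redundancy of order at least $Q^2$. One might blame the proof. After all, encoded gradient descent with a small enough constant step stays bounded for every $\epsilon<1$ and every $Q$, because each step applies one of finitely many affine Euclidean contractions. We show that for L-BFGS a restriction is necessary, and we find its order.

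For fixed $\eta\in(\frac12,1)$, this paper makes three contributions. (i) For every code and every back-off factor in the line search, encoded L-BFGS with memory $\sigma$ can diverge exponentially once $Q\ge C\sigma\beta$. (ii) When the back-off factor is $1-O(\beta^{-1/2})$, as \cite{KSDY} prescribes for Gaussian codes, $Q\ge C\beta$ suffices for every memory length. (iii) The method converges linearly when $\epsilon^2\max\{Q,\sigma\}$ is small, to relative error $O(\epsilon^2Q)$, and this error is attained. In particular, for any fixed memory the least redundancy that prevents divergence is $\Theta(Q)$.

\paragraph{Related work.} The journal version \cite{KSDY2} of \cite{KSDY}, and the analysis of encoded projected gradient descent in \cite{AMS}, give sufficient conditions for convergence. Lower bounds for gradient coding concern the exact \cite{TLDK} or approximate \cite{WLS,GW} recovery of a single gradient. Ours concerns a whole run, and it applies even when every node's loss vanishes at the same point.

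Building curvature pairs from the overlap of consecutive batches is due to Berahas, Nocedal and Tak\'a\v{c} \cite{BNT}, whose analysis assumes independent unbiased batches. Shi et al.\ \cite{SXBN} treat a modified L-BFGS under bounded absolute errors, and Vasin and Gasnikov \cite{VG} study lower bounds for gradient methods with relative errors. With exact gradients, L-BFGS converges on smooth strongly convex functions \cite{LN}, while BFGS-type methods can fail outside that class \cite{Dai,Mas,AO,Diao}. From \cite{Dai,Mas} we borrow the device of prescribing the iterates first and finding gradients that produce them afterwards. Here all objectives are strongly convex quadratics, and the gradients must come from subsets of the nodes of a code that we do not choose.

\section{Encoded L-BFGS Framework}

A \emph{code} is a matrix $S\in\R^{\beta n\times n}$ of full column rank, split into $m$ row blocks $S_i$ of equal size. The server waits for $k=\lceil\eta m\rceil$ nodes. For $A\subseteq[m]$, put
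\[
G_i=S_i^\top S_i,\qquad G_A=\sum_{i\in A}G_i,\qquad P_A=\frac{m}{|A|}\,G_A .
\]
The code has \emph{distortion} $\epsilon$ if
\begin{equation}\label{eq:rip}
\|P_A-I\|\le\epsilon\quad\text{whenever }|A|=k.
\end{equation}
This is condition (4) of \cite{KSDY}, with the normalization made explicit as in \cite{KSDY2}.

In iteration $t$, arbitrary $k$-sets $A_t$ and $D_t$ answer the gradient query and the line-search query. The server computes
\[
\widetilde g_t=X^\top P_{A_t}(Xw_t-y),\qquad d=B_t\widetilde g_t,\qquad
w_{t+1}=w_t-\nu\,\frac{d^\top\widetilde g_t}{d^\top X^\top P_{D_t}Xd}\,d,
\]
where $\nu\in(0,1)$ is the back-off factor. The value prescribed in \cite{KSDY} is $\nu=\frac{1-\epsilon}{1+\epsilon}$. The curvature pairs are $u_j=w_{j+1}-w_j$ and $r_j=X^\top P_{A_j\cap A_{j+1}}Xu_j$. The matrix $B_t$ is obtained from $\gamma_tI$ by applying
\begin{equation}\label{eq:bfgs}
B\ \mapsto\ \Big(I-\frac{ur^\top}{r^\top u}\Big)B\Big(I-\frac{ru^\top}{r^\top u}\Big)+\frac{uu^\top}{r^\top u}
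\end{equation}
with the latest $\min\{t,\sigma\}$ pairs, oldest first. As in \cite{BNT}, the scaling is $\gamma_t=r_{t-1}^\top u_{t-1}/\|r_{t-1}\|^2$, and we set $\gamma_0=1$.\footnote{The reciprocal of $\gamma_t$ is printed in \cite{KSDY}. Theorem~\ref{th:lower} and its proof hold for that choice too.} If $\widetilde g_t=0$, the iterate stays where it is and no pair is stored.

\section{Divergence and Convergence Analysis}

Let $w^*$ solve \eqref{eq:ls}. A \emph{$Q$-instance} consists of data $(X,y)$ such that $X^\top X$ has condition number at most $Q$, together with sequences $\{A_t\}$ and $\{D_t\}$. The run starts at $w_0=0$.

\paragraph{Lower bound.} Define
\[
\bar\beta=\frac{\beta}{(1-\eta)^2},\qquad
\psi=\min\Big\{\sigma,\ \big(1+(1-\nu)^2\bar\beta\big)^2\Big\}.
\]
Thus $\psi=O(1)$ if the memory is bounded, and also if $1-\nu=O(\bar\beta^{-1/2})$.

\begin{theorem}\label{th:lower}
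There are absolute constants $C,c>0$ with the following property. Let $\beta\ge1$, $\frac14<\eta<1$, $\sigma\ge1$, $0<\nu<1$ and $Q\ge C\psi$. There is an $m_0$, depending only on these five numbers, such that every code of redundancy $\beta$ on $m\ge m_0$ nodes satisfies the following.
\begin{enumerate}
\item[(a)] If $Q\ge C\psi\bar\beta$, there is a $Q$-instance with $f(w^*)=0$ on which $f(w_t)\to\infty$ exponentially fast.
\item[(b)] There is a $Q$-instance with $f(w^*)>0$ on which
\[
f(w_t)\ge\Big(1+\frac{cQ}{\psi\bar\beta}\Big)f(w^*)\quad\text{for all }t.
\]
\end{enumerate}
The instances have $p\le\sigma+4$. If $\psi$ is replaced by $\sigma$ throughout, one can take $p=2$.
\end{theorem}

The proof is in Appendix~B and has two ingredients. The first concerns codes. Because the matrices $G_i$ have low rank, there is a small subspace on which the choice of $A_t$ can tilt the gradient in any direction by a relative amount of order $\bar\beta^{-1/2}$, while the curvature pairs and the line search stay almost exact (Lemma~\ref{lem:code}).

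The second concerns L-BFGS. Relative gradient errors of order $\sqrt{\psi/Q}$ can keep it away from the optimum forever. In the plane, a cycle of four steps does this at the price of a factor $\sqrt\sigma$ (Lemma~\ref{lem:plane}). To remove that factor we use the finite memory itself. The oldest stored pair leaves a trace in $B_t$ that later pairs do not erase, and each new step is aimed at this trace just before the pair is discarded (Lemma~\ref{lem:delay}). Any slack in the error budget turns such a stall into exponential growth.

\paragraph{Upper bound.} The next result assumes only \eqref{eq:rip}. In its range of parameters, the separate overlap condition (5) of \cite{KSDY} holds automatically.

\begin{theorem}\label{th:upper}
Let $\eta>\frac12$, let the code have distortion $\epsilon$, and put $\bar\epsilon=3\epsilon/(2\eta-1)$. If $2500\,\bar\epsilon^2\max\{Q,\sigma\}\le1$, then for every $\nu\in(0,1)$ and every $Q$-instance,
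\[
f(w_t)-f(w^*)\le\Big(1-\frac{\nu}{600Q}\Big)^t\big(f(w_0)-f(w^*)\big)+2500\,\bar\epsilon^2Q\,f(w^*).
\]
\end{theorem}

The proof, also in Appendix~B, measures $B_t$ in the metric of the true Hessian. There each update costs only a factor $1+O(\bar\epsilon^2)$ in our bound on the condition number (Lemma~\ref{lem:stable}).

\section{Consequences for Code Design}

In this section $\eta\in(\frac12,1)$ is fixed, and constants may depend on it.

\paragraph{Random matrices.} The singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ \cite[Corollary~5.35]{Ver}. Let $S$ have independent $N(0,\frac1{\beta n})$ entries, with $n\ge m$ and $\eta\beta\ge9$. Take $s=2\sqrt n$ and a union bound over $A$. With probability at least $1-2e^{-n}$, the code has distortion $9/\sqrt{\eta\beta}$.

\paragraph{Distortion requirements.} Use the prescribed $\nu=\frac{1-\epsilon}{1+\epsilon}$. Let $\mathcal R$ be the least number such that $\limsup_tf(w_t)\le\mathcal Rf(w^*)$ for all codes of distortion $\epsilon$ and all $Q$-instances. Put $\mathcal R=\infty$ if there is no such number.

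\begin{corollary}
For $0<\epsilon\le\frac12$, $Q\ge C$ and every $\sigma\le Q$,
\[
\mathcal R=1+\Theta(\epsilon^2Q)\ \ \text{if }\epsilon\le c/\sqrt Q,
\qquad
\mathcal R=\infty\ \ \text{if }\epsilon\ge C/\sqrt Q .
\]
Both lower bounds also hold for $\sigma>Q$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bounds, take a Gaussian code of distortion $\epsilon$ with $n=m$ large and an integer $\beta=\Theta(\epsilon^{-2})$. Since $1-\nu\le2\epsilon$, we have $\psi=O(1)$. Now apply Theorem~\ref{th:lower}.
\end{proof}

Enlarging $\beta$ by a constant factor makes these codes satisfy the overlap condition of \cite{KSDY} as well, by \eqref{eq:overlap} below. So divergence occurs under both assumptions that \cite{KSDY} makes on the code. This does not contradict the inequality proved there, which is void in this range.

\paragraph{Redundancy requirements.} Let $\beta^*$ be the infimum of those $\beta$ for which, for infinitely many $m$, some code of redundancy $\beta$ keeps the iterates bounded on all $Q$-instances.

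\begin{corollary}
For all $Q\ge1$, $\sigma\ge1$ and $\nu\in(0,1)$,
\[
c\max\{Q/\sigma,\ Q^{1/3}\}\le\beta^*\le C\max\{Q,\sigma\}.
\]
\end{corollary}
\begin{proof}
For the lower bound, use Theorem~\ref{th:lower}(a) and $\psi\bar\beta\le\min\{\sigma\bar\beta,4\bar\beta^3\}$. For the upper bound, apply Theorem~\ref{th:upper} to a Gaussian code.
\end{proof}

Thus $\beta^*=\Theta(Q)$ for any fixed memory, and no choice of memory and back-off makes a constant redundancy safe.

\paragraph{Scope.} These are worst-case results, like the guarantees they delimit. The data are chosen after the code, and we make no claim about random delays. We have not optimized the constants, and we do not quantify $m_0$ or the growth rate. Some lower bound on $m$ is necessary, since $\beta=m$ allows every node to hold all the data. We leave open the order of $\beta^*$ when a long memory is combined with a much smaller $\nu$ than the prescribed one.

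\appendix
\section{Lemmas}

Throughout, $\zeta:=1/(100\sqrt{\bar\beta})$. This is the relative gradient error that the stragglers will be able to create.

\paragraph{Coordinates.} Suppose $X=V\Lambda^{1/2}$ with $\Lambda\succ0$, and let $z=\Lambda^{1/2}w+\mathrm{const}$. Put $N_A=V^\top P_AV$, $g_t=\Lambda^{-1/2}\widetilde g_t$ and $H_t=\Lambda^{1/2}B_t\Lambda^{1/2}$. From now on, $u_j=z_{j+1}-z_j$ and $r_j=N_{A_j\cap A_{j+1}}u_j$. Substituting in \eqref{eq:bfgs} shows that $H_t$ arises from $\gamma_t\Lambda$ by the same update with these pairs, that $\gamma_t=r_{t-1}^\top u_{t-1}/r_{t-1}^\top\Lambda r_{t-1}$, and that
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\nu\,\frac{d^\top g_t}{d^\top N_{D_t}d}\,d,\qquad d=H_tg_t .
\end{equation}

\paragraph{Stalls.} In the \emph{ideal recursion}, we set $N_{A_j\cap A_{j+1}}=N_{D_t}=I$ and treat $g_t$ as a free input. The update \eqref{eq:bfgs} becomes
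\begin{equation}\label{eq:ideal}
H\mapsto\Pi_jH\Pi_j+(I-\Pi_j),\qquad \Pi_j=I-u_ju_j^\top/\|u_j\|^2 .
\end{equation}
A prescribed step $u_t\ne0$ is produced by exactly one input, the \emph{required gradient} $\bar g_t$. It is characterized by
\begin{equation}\label{eq:req}
H_t\bar g_t\parallel u_t\ \text{ and }\ u_t^\top\bar g_t=-\|u_t\|^2/\nu,
\qquad\text{so that}\qquad
\bar g_t=-\frac{\|u_t\|^2}{\nu\,u_t^\top H_t^{-1}u_t}H_t^{-1}u_t .
\end{equation}
Fix orthonormal vectors $e,v\in\R^p$. A \emph{stall of cost $\Gamma$} for $\Lambda$ is a bounded sequence $(\bar z_t)$, with steps bounded away from zero, such that for all $t$
\begin{equation}\label{eq:stall}
\|\bar z_t\|\ge\tfrac12,\qquad (e+v)^\top\bar z_t\ge\tfrac34\|\bar z_t\|,\qquad
\|\bar g_t-\bar z_t\|\le\tfrac\zeta2\|\bar z_t\|+\Gamma .
\end{equation}
The memory is empty at the start of the sequence. The first two inequalities hold whenever $\|\bar z_t-e\|\le0.06$.

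\begin{lemma}\label{lem:plane}
Let $0<\tau\le1/(2000\sqrt\sigma)$. Then $\Lambda=\tau^2ee^\top+vv^\top$ on $\R^2$ has a stall of cost $134\,\tau\sqrt\sigma$.
\end{lemma}
\begin{proof}
Put $\theta=\tau/(20\sqrt\sigma)$. For a number $\alpha\in[1,2]$ to be chosen, let $\varphi_0,\varphi_1,\dots$ repeat the values $3\theta,\alpha\theta,-3\theta,-\alpha\theta$. Set $\varphi_{-1}=0$ and $\Delta_t=\varphi_t-\varphi_{t-1}$, so that $\theta\le|\Delta_t|\le5\theta$. Step $t$ will be parallel to $d_t$, where
\[
d_t=e\sin\varphi_t+v\cos\varphi_t,\qquad d_t^\perp=e\cos\varphi_t-v\sin\varphi_t .
\]

By \eqref{eq:ideal}, $H_t$ has eigenvalue $1$ on $d_{t-1}$ and some eigenvalue $\lambda_t$ on $d^\perp_{t-1}$. This also holds at $t=0$, with $\lambda_0=\tau^2$. After the first update, an update along a direction turned by $\Delta$ replaces the second eigenvalue $\lambda$ by $\lambda\cos^2\Delta+\sin^2\Delta$. Hence, for $t\ge1$ and $s=\max\{t-\sigma,0\}$,
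\begin{equation}\label{eq:lam}
1-\lambda_t=\big(1-\gamma_t(\tau^2\cos^2\varphi_s+\sin^2\varphi_s)\big)\prod_{j=s+1}^{t-1}\cos^2\Delta_j .
\end{equation}
Here $\gamma_t=1/d_{t-1}^\top\Lambda d_{t-1}$ depends only on the parity of $t$ and is within $10^{-5}$ of $1$. It follows that $\lambda_t\ge\gamma_t\tau^2$ and $\lambda_t+\Delta_t^2\le\gamma_t(\tau^2+9\theta^2)+25\sigma\theta^2\le1.09\tau^2$.

Define $\bar z_0=e$ and $\bar z_{t+1}=\bar z_t-\nu\ell_td_t$, where
\[
\ell_t=\frac{\lambda_t\cot\Delta_t+\tan\Delta_t}{1-\lambda_t}.
\]
The vector $H_t^{-1}d_t=d_{t-1}\cos\Delta_t+\lambda_t^{-1}d_{t-1}^\perp\sin\Delta_t$ is parallel to $d_t^\perp+\ell_td_t$. So \eqref{eq:req} gives $\bar g_t=d_t^\perp+\ell_td_t$. The bounds on $\lambda_t$ give
\[
0.99\tau^2\le\ell_t\Delta_t\le1.1\tau^2,\qquad |\ell_t|\le22\tau\sqrt\sigma,\qquad \|\bar g_t-e\|\le23\tau\sqrt\sigma .
\]

For $t\ge\sigma$, \eqref{eq:lam} gives $\lambda_{t+2}=\lambda_t$, and so $\ell_{t+2}=-\ell_t$. The $v$-components of four consecutive steps therefore cancel, and the $e$-components $-\nu\ell_t\sin\varphi_t$ have period $2$. Now $\ell_t\sin\varphi_t$ equals $\tau^2\varphi_t/\Delta_t$ times a number in $[0.98,1.1]$. The two values of $\varphi_t/\Delta_t$ are $-\frac12,\frac34$ when $\alpha=1$, and $-2,\frac35$ when $\alpha=2$. By continuity, for some $\alpha$ the $e$-components cancel too. Then $\bar z_t$ has period $4$ for $t\ge\sigma$.

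It remains to bound $\bar z_t$ for $t\le\sigma+3$. Its $e$-coordinate differs from $1$ by at most $2.2(\sigma+3)\tau^2\le\tau\sqrt\sigma$. For indices $1\le j\le\sigma$ of one parity, the numbers $\ell_j\cos\varphi_j$ alternate in sign, and by \eqref{eq:lam} their magnitudes are nondecreasing. Their partial sums are therefore at most $22\tau\sqrt\sigma$ in magnitude. Counting both parities and the steps $0,\sigma+1,\sigma+2$, we get $|v^\top\bar z_t|\le110\tau\sqrt\sigma$. Thus $\|\bar z_t-e\|\le111\tau\sqrt\sigma\le0.06$, and \eqref{eq:stall} follows.
\end{proof}

\begin{lemma}\label{lem:delay}
Let $\sigma\ge3$, $\delta=\min\{\frac14,\frac{\zeta}{12(1-\nu)}\}$ and $0<\tau\le\delta^2/100$. Some $\Lambda$ on $\R^{\sigma+4}$ with condition number at most $2/\tau^2$ has a stall of cost $19\tau/\delta^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: the matrices.} Write $\R^{\sigma+4}=\R e\oplus\R v\oplus F$ orthogonally. In blocks for $\R e\oplus e^\perp$, let
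\[
\Lambda=\begin{pmatrix}2\tau^2&\tau v^\top\\ \tau v&I\end{pmatrix}.
\]
On the span of $e$ and $v$, it has determinant $\tau^2$ and top eigenvalue in $[1,1+2\tau^2]$. This gives the bound on the condition number, and a top eigenvector $v+\kappa e$ with $0<\kappa\le2\tau$.

Suppose the $\sigma$ stored steps all lie in $e^\perp$. Then $\gamma_t=1$, and \eqref{eq:ideal} gives
\[
H_t=\begin{pmatrix}2\tau^2&\tau x_t^\top\\ \tau x_t&I\end{pmatrix},\qquad x_t=\Pi_{t-1}\cdots\Pi_{t-\sigma}v,\qquad\|x_t\|\le1 .
\]
Suppose also that $u_t=\ell\hat u$ for a unit vector $\hat u\perp e$, where
\begin{equation}\label{eq:read}
\ell=\nu\tau\Big(\chi+\frac{2-\|x_t\|^2}{\chi}\Big),\qquad\chi:=x_t^\top\hat u\ne0 .
\end{equation}
The vector $g=e-\tau x_t-\tau\chi^{-1}(2-\|x_t\|^2)\hat u$ satisfies $H_tg\parallel\hat u$ and $\hat u^\top g=-\ell/\nu$, so it is $\bar g_t$. It equals $e-u_t/\nu-\tau(x_t-\chi\hat u)$. Hence \eqref{eq:read} implies
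\begin{equation}\label{eq:gclose}
\|\bar g_t-(e-u_t/\nu)\|\le\tau .
\end{equation}

\emph{Step 2: using the oldest pair.} For $t\ge0$, the directions will be $d_t=v+\delta(q_t+q_{t+1})$, where $q_t\in F$ and any $\sigma+1$ consecutive $q_t$ are orthonormal. Put $\Omega=\|d_t\|^2=1+2\delta^2$. Start with any orthonormal $q_0,\dots,q_\sigma$.

Let $t\ge\sigma$, and suppose that $q_0,\dots,q_t$ have been chosen. Among $d_{t-\sigma},\dots,d_{t-1}$, neighbors have inner product $1+\delta^2$ and other distinct pairs have inner product $1$. Carrying out the projections gives $x_t=v-\sum_{j=0}^{\sigma-1}b_jd_{t-\sigma+j}$, where
\[
b_{-1}=0,\qquad \Omega b_j=1-\sum_{i<j}b_i-\delta^2b_{j-1}\quad(j\ge0).
\]
Thus $b_0=1/\Omega$. Subtracting consecutive equations gives $\Omega b_j=\delta^2(b_{j-1}+b_{j-2})$, and so $0\le b_j\le b_0/8$, for $j\ge1$.

Since $\dim F=\sigma+2$, there is a unit vector $q'\in F$ orthogonal to $q_{t-\sigma},\dots,q_t$. For $\alpha\in[-1,1]$, the choice $q_{t+1}=\alpha q_{t-\sigma}+\sqrt{1-\alpha^2}\,q'$ preserves the orthonormality requirement and gives
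\[
x_t^\top d_t=\Omega b_\sigma-\alpha\delta^2b_0=\delta^2(b_{\sigma-1}+b_{\sigma-2}-\alpha b_0).
\]
As $\sigma\ge3$ and $\frac34\Omega^{-3/2}\ge\frac12$, the number $\chi=x_t^\top d_t/\sqrt\Omega$ takes every value in $[-\delta^2/2,\delta^2/2]$ as $\alpha$ varies. The vector $x_t$ does not depend on $\alpha$. The bracket in \eqref{eq:read} is odd in $\chi$, tends to infinity as $\chi\downarrow0$, and is at most $6/\delta^2$ at $\chi=\delta^2/2$. Consequently, for any real $a_t$ with
\[
|a_t|\ge a:=6\nu\tau/\delta^2,
\]
we can choose $q_{t+1}$ so that the step $u_t=-a_td_t$ satisfies \eqref{eq:read}, and hence \eqref{eq:gclose}.

\emph{Step 3: the sequence.} Let $L$ and $T$ be large integers. For convenience we start time at $-\sigma-L$. As $t$ goes from $-\sigma-L$ to $-\sigma$, let $d_t$ move in equal increments from $v+\kappa e$ to $v$. Let $d_t=v$ for $-\sigma\le t<0$. For $t\ge0$, use Step~2. The coefficients are
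\[
a_t=a(1-\nu)^{t-T}\quad(t\le T),\qquad a_t=(-1)^{t-T}a\quad(t\ge T).
\]
Define the whole sequence by $\bar z_T=e+a(v/2+\delta q_T)$ and $\bar z_{t+1}=\bar z_t-a_td_t$. Then
\[
\bar z_t=\bar z_T+\sum_{s=t}^{T-1}a_sd_s\quad(t\le T),\qquad
\bar z_t=e+a_t(v/2+\delta q_t)\quad(t\ge T).
\]
The sequence is bounded, its steps have length at least $a$, and $e^\top\bar z_t\ge1$. For $t\ge T$ we have $\|\bar z_t-e\|\le a\le0.06$. For $t\le T$, the $e$- and $v$-coordinates are positive and the $F$-component has norm at most $\frac12v^\top\bar z_t$. So the first two inequalities of \eqref{eq:stall} hold.

\emph{Step 4: the cost.} For $t\le T$ we have $\sum_{s=t}^{T-1}a_s=(a_t-a)/\nu$, and therefore
\[
\bar z_t-(e-u_t/\nu)=a(v/2+\delta q_T)-\frac a\nu d_t+\sum_{s=t+1}^{T-1}a_s(d_s-d_t).
\]
Here $\|d_s-d_t\|\le3\delta$ and $\sum_{s=t+1}^{T-1}a_s\le(1-\nu)v^\top\bar z_t$. Hence
\begin{equation}\label{eq:zclose}
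\|\bar z_t-(e-u_t/\nu)\|\le\frac{3a}{\nu}+3\delta(1-\nu)\|\bar z_t\|\le\frac{18\tau}{\delta^2}+\frac\zeta4\|\bar z_t\| .
\end{equation}
The formula for $\bar z_t$ gives the same bound when $t\ge T$. Together with \eqref{eq:gclose}, this settles all $t\ge\sigma$.

For $0\le t<\sigma$, the oldest stored step is parallel to $v$. So $x_t=0$ and $\bar g_t=-u_t/\nu$. The identity $\bar g_t=-u_t/\nu$ also holds for the very first step, which is an eigenvector of $\Lambda$. For the other $t<0$, we have $H_td_{t-1}=d_{t-1}$ and $\|d_t-d_{t-1}\|\le2\tau/L$. By \eqref{eq:ideal}, the spectrum of $H_t$ lies in the convex hull of $1$ and the spectrum of $\gamma_t\Lambda$, hence in a compact subset of $(0,\infty)$ that depends only on $\Lambda$. So \eqref{eq:req} gives $\|\bar g_t+u_t/\nu\|\le\frac{\zeta}{16}\|u_t\|/\nu$ once $L$ is large.

Finally, $\|\bar z_t\|\ge(a_t-a)/\nu$ for $t\le T$. So for $T$ large, every $t<\sigma$ satisfies $\|u_t\|/\nu\le2\|\bar z_t\|$ and $1\le\frac\zeta8\|\bar z_t\|$. For these $t$ we obtain $\|\bar g_t-(e-u_t/\nu)\|\le\frac\zeta4\|\bar z_t\|$, and \eqref{eq:zclose} completes the proof.
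\end{proof}

\begin{lemma}\label{lem:code}
Let $\frac14<\eta<1$, let $h\in\R^d$ be a unit vector, and let $\delta_2>0$. There is an $m_0=m_0(\beta,\eta,d,\delta_2)$ such that the following holds for $m\ge m_0$. Suppose that $S^\top S=I_n$ and that each block has between $1$ and $\beta n/m$ rows. Then there are $U\in\R^{n\times d}$ and a partition $[m]=O\cup R_0\cup R_1$ such that:
\begin{enumerate}
\item[(i)] $\|U^\top U-I\|\le\delta_2$ and $\|U^\top P_OU-I\|\le\delta_2$;
\item[(ii)] for each $j\in\{0,1\}$ and each $\xi\in\R^d$ with $\|\xi\|\le8\zeta$, some $k$-set $A$ with $O\subseteq A\subseteq O\cup R_j$ satisfies
$\|U^\top P_AU-(I+h\xi^\top+\xi h^\top)\|\le\delta_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct $W\in\R^{n\times(d+1)}$ with the same properties, except that the targets in (ii) are
\[
E(\xi)=\begin{pmatrix}1&\xi^\top\\ \xi&I\end{pmatrix},\qquad\|\xi\|\le16\zeta .
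\]
It suffices to treat a finite net of vectors $\xi$, chosen independently of $m$ and $S$.

Write $\ntr=\frac1n\tr$. Since $0\preceq G_i\preceq I$, we have $\ntr G_i\le\beta/m$. The $G_i$ have at most $\beta n$ nonzero eigenvalues in total, and these sum to $n$. By the Cauchy--Schwarz inequality,
\[
\Theta:=\sum_i\ntr G_i^2\ge1/\beta .
\]

\emph{Random construction.} Give the nodes independent uniform labels $s_i\in\{\pm1\}^d$. Independently, put each node in $R_0$ or $R_1$ with probability $\pi=\frac23(1-\eta)<\frac12$ each, and otherwise in $O$. With an independent $x\sim N(0,I/n)$, define
\[
F_0=I,\qquad F_a=\Theta^{-1/2}\sum_is_{ia}G_i\quad(1\le a\le d),\qquad W=[F_0x,\dots,F_dx].
\]
Note that $\|F_a\|\le\sqrt\beta$.

As $\phi$ ranges over the odd functions $\{\pm1\}^d\to[-1,1]$, the vectors $\E[\phi(s)s]$ form a compact convex set. Its support function in a unit direction $\theta$ is $\E|\theta^\top s|$. This is at least $1/\sqrt3$, by H\"older's inequality and $\E(\theta^\top s)^4\le3$. So the set contains the ball of radius $\frac12$. Given $\xi$, we can therefore choose $\phi$ with
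\[
\E[\phi(s)s]=\frac{2\eta}{\pi\sqrt\Theta}\,\xi,
\]
because the right side has norm at most $48\zeta\sqrt{\bar\beta}<\frac12$. Let $A$ contain $O$ and, independently, each $i\in R_j$ with probability $(1+\phi(s_i))/2$. Then $\Pr(i\in A\mid s_i)=\eta+\frac\pi2\phi(s_i)$.

\emph{Means.} Let $\Phi=\sum_i\phi(s_i)G_i$. The $(a,b)$ entry of $W^\top G_AW$ has mean
\[
\E\,\ntr(F_aG_AF_b)=\eta\,\mathbf 1_{a=b}+\tfrac\pi2\,\E\,\ntr(F_a\Phi F_b).
\]
If $a$ and $b$ are both zero or both nonzero, the last trace changes sign when all labels are negated, so its mean is zero. If $a\ne0=b$, the last term is $\frac\pi2\sqrt\Theta\,\E[\phi(s)s_a]=\eta\xi_a$. Thus $\E\,W^\top G_AW=\eta E(\xi)$. In the same way, $\E\,W^\top G_OW=(1-2\pi)I$ and $\E\,W^\top W=I$.

\emph{Concentration.} Conditionally on everything but $x$, each entry has variance at most $2\beta^2/n\le2\beta^3/m$. Resampling the variables of node $i$ changes each factor of $F_aG_AF_b$ by a multiple of $G_i$. Since $|\ntr(G_iZ)|\le\|Z\|\beta/m$ for any matrix $Z$, the conditional mean changes by $O(\beta^2/m)$. By the Efron--Stein inequality, its variance is $O(\beta^4/m)$. The same bounds hold with $G_O$ or $I$ in place of $G_A$.

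Hence all entries, for the whole net and both values of $j$, converge to their means in probability as $m\to\infty$, uniformly in $S$. Also, the fractions of nodes in $O$, $A$, $A\cap R_j$ and $R_j\setminus A$ converge in probability to $1-2\pi$, $\eta$, $\pi/2$ and $\pi/2$. Fix an outcome in which all these errors are $o(1)$.

To make $|A|=k$, add or remove $o(m)$ nodes of $R_j$. Among the $(\pi/2+o(1))m$ candidates, choose those with the smallest $\tr(W^\top G_iW)$. These traces sum to $d+1+o(1)$ over all nodes, so $W^\top G_AW$ changes by $o(1)$. This gives the required $W$.

\emph{Compression.} Put $Z=(I-\frac12hh^\top)^{1/2}$, and define the isometry $J:\R^d\to\R^{1+d}$ by $Jz=(h^\top z/\sqrt2,\ Zz)$. Then
\[
J^\top E(\sqrt2Z^{-1}\xi)J=I+h\xi^\top+\xi h^\top,\qquad\|\sqrt2Z^{-1}\xi\|\le2\|\xi\| .
\]
So $U=WJ$ satisfies (i) and (ii).
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\|r-u\|\le\bar\epsilon\|u\|$ with $u\ne0$ and $\bar\epsilon\le\frac12$, and let $H_+$ be the update \eqref{eq:bfgs} of $H\succ0$. If $H\preceq K_1I$ and $H^{-1}\preceq K_2I$ with $K_1,K_2\ge4$, then
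\[
H_+\preceq(1+8\bar\epsilon^2)K_1I,\qquad H_+^{-1}\preceq(1+4\bar\epsilon^2)K_2I .
\]
\end{lemma}
\begin{proof}
Scale the pair so that $\|u\|=1$. Write $r=\lambda(u+q)$ with $q\perp u$, so that $\frac12\le\lambda\le2$ and $\|q\|\le2\bar\epsilon$. Let $x=x'+\alpha u$ with $x'\perp u$. By the Cauchy--Schwarz inequality,
\begin{align*}
x^\top H_+x&=(x'-\alpha q)^\top H(x'-\alpha q)+\alpha^2/\lambda
\le K_1\big[(\|x'\|+2\bar\epsilon|\alpha|)^2+\alpha^2/2\big]\\
&\le K_1\big[(1+8\bar\epsilon^2)(\|x'\|^2+\alpha^2/2)+\alpha^2/2\big]\le(1+8\bar\epsilon^2)K_1\|x\|^2 .
\end{align*}
The standard inverse form of the update is $H_+^{-1}=H^{-1}-\frac{H^{-1}uu^\top H^{-1}}{u^\top H^{-1}u}+\frac{rr^\top}{r^\top u}$. It gives
\begin{align*}
x^\top H_+^{-1}x&=\min_{s\in\R}\,(x+su)^\top H^{-1}(x+su)+\lambda(\alpha+q^\top x')^2\\
&\le K_2\|x'\|^2+4\alpha^2+16\bar\epsilon^2\|x'\|^2\le(1+4\bar\epsilon^2)K_2\|x\|^2 .\qedhere
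\end{align*}
\end{proof}

\section{Proofs of Theorem 1 and Theorem 2}

\subsection{Proof of Theorem 1}

\paragraph{Reduction to tight frames.} We use the classical fact that an ellipsoid has a spherical section of half its dimension. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $S^\top S$, and let $n'=\lceil n/2\rceil$. For $i\le n'$, the span of the $i$th and $(n+1-i)$th eigenvectors contains a unit vector with Rayleigh quotient $\lambda_{n'}$. Let $Y$ have these vectors, divided by $\sqrt{\lambda_{n'}}$, as its columns.

Then $(SY)^\top SY=I$, and $SY$ has redundancy at most $2\beta$. The code $S$ on the data $(YX,Yy)$ produces the same iterates as the code $SY$ on $(X,y)$, and the two objectives are proportional. Doubling $\beta$ affects only $C$ and $c$. We may therefore assume that $S$ satisfies the hypotheses of Lemma~\ref{lem:code}.

\paragraph{Choice of stall.} Put $\tau=2/\sqrt Q$. Use Lemma~\ref{lem:plane} if $\psi=\sigma$ or $\sigma\le2$, and Lemma~\ref{lem:delay} otherwise. In the latter case $\delta^{-4}=O(\psi)$. For $Q\ge C\psi$ we obtain a matrix $\Lambda$ of condition number at most $Q/2$ and a stall $(\bar z_t)_{t\ge0}$ of cost $\Gamma=O(\sqrt{\psi/Q})$. Using Lemma~\ref{lem:plane} in all cases gives the statement about $p=2$.

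For part (a), the assumption $Q\ge C\psi\bar\beta$ gives $\Gamma\le\zeta/8$. Set $\omega=0$, and let $\rho>1$ be chosen below. For part (b), set $\omega=2\Gamma/\zeta$ and $\rho=1$. Let $h=(e+v,1)/\sqrt3\in\R^{p+1}$. In both cases, \eqref{eq:stall} gives
\begin{equation}\label{eq:slack}
\|\bar g_t-\bar z_t\|\le\tfrac34\zeta\,\|(\bar z_t,\omega)\|,\qquad
h^\top(\bar z_t,\omega)\ge\tfrac25\|(\bar z_t,\omega)\| .
\end{equation}

\paragraph{The instance.} Apply Lemma~\ref{lem:code} with $d=p+1$ and a tolerance $\delta_2\le\frac13$ to be chosen. Let $V$ consist of the first $p$ columns of $U$, and set
\[
X=V\Lambda^{1/2},\qquad y=-U(\bar z_0,\omega),\qquad z=\Lambda^{1/2}w+\bar z_0 .
\]
Then $X^\top X$ has condition number at most $Q$, $z_0=\bar z_0$, and $Xw-y=U(z,\omega)$. In particular, $g_t$ consists of the first $p$ coordinates of $U^\top P_{A_t}U(z_t,\omega)$.

Let every $D_t$ be a set given by Lemma~\ref{lem:code}(ii) for $\xi=0$. We will take $A_t$ from the same statement, with $j=t\bmod2$. Then $A_t\cap A_{t+1}=O$ for all $t$, and $N_O$ and $N_{D_t}$ are within $\delta_2$ of $I$.

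\paragraph{Tracking the stall.} We claim that, for suitable $\delta_1\in(0,\frac14]$, $\rho$ and $\delta_2$, the sets $A_t$ can be chosen so that
\begin{equation}\label{eq:track}
\|\rho^{-t}z_t-\bar z_t\|\le\delta_1\quad\text{for all }t.
\end{equation}
Assume this up to time $t$. Divide all iterates by $\rho^t$, keeping their names. This is legitimate because either $\rho=1$, or $\omega=0$ and the recursion is homogeneous of degree one. Let $g^\star$ be the gradient that the ideal recursion requires in order to move to $\rho\bar z_{t+1}$ from the actual history $(z_s)_{\max\{t-\sigma,0\}\le s\le t}$.

The windows of at most $\sigma+2$ consecutive terms of the stall lie in a compact set of tuples with distinct consecutive entries. The required gradient \eqref{eq:req} is continuous and nonzero on a compact neighborhood of this set. As $\delta_1\to0$ and $\rho\to1$, the actual history and the target approach the corresponding window, uniformly in $t$. By \eqref{eq:slack}, we can thus fix $\delta_1$, and $\rho>1$ in part (a), independently of $t$ and $S$, so that these tuples stay in that neighborhood and $\hat z=(z_t,\omega)$ satisfies
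\[
\|g^\star-z_t\|\le\zeta\|\hat z\|,\qquad h^\top\hat z\ge\tfrac13\|\hat z\| .
\]
Put $b=(g^\star-z_t,0)$ and
\[
\xi=\frac1{h^\top\hat z}\Big(b-\frac{\hat z^\top b}{2h^\top\hat z}\,h\Big).
\]
Then $(h\xi^\top+\xi h^\top)\hat z=b$ and $\|\xi\|\le7.5\,\zeta$. So Lemma~\ref{lem:code}(ii) supplies a set $A_t$ with $\|g_t-g^\star\|\le\delta_2\|\hat z\|$.

The next iterate \eqref{eq:z} is a continuous function of the history and of $(g_t,N_O,N_{D_t})$, as long as consecutive iterates differ, $g_t\ne0$ and both matrices are positive definite. At $(g^\star,I,I)$ it equals $\rho\bar z_{t+1}$. By compactness, a small enough $\delta_2$, again independent of $t$ and $S$, gives $\|z_{t+1}-\rho\bar z_{t+1}\|\le\delta_1$. This proves \eqref{eq:track} at time $t+1$. Errors do not accumulate, because each step aims at the exact next target.

\paragraph{Conclusion.} By Lemma~\ref{lem:code}(i), $2f(w)$ is within a factor $1\pm\delta_2$ of $\|z\|^2+\omega^2$. By \eqref{eq:track}, $\|z_t\|\ge\rho^t/4$. In part (a), it follows that $f(w^*)=0$ and $f(w_t)\ge\rho^{2t}/48$. In part (b), $f(w^*)>0$, and for $\delta_2$ small enough,
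\[
\frac{f(w_t)}{f(w^*)}\ge\frac{1-\delta_2}{1+\delta_2}\Big(1+\frac1{16\omega^2}\Big)\ge1+\frac{\zeta^2}{128\,\Gamma^2}\ge1+\frac{cQ}{\psi\bar\beta}.
\]
The tolerance $\delta_2$, and hence $m_0$, depends only on $\beta,\eta,\sigma,\nu$ and $Q$. \qed

\subsection{Proof of Theorem 2}

If $|A|>k$, then $P_A$ is the average of $P_{A'}$ over the $k$-subsets $A'$ of $A$. So \eqref{eq:rip} holds for larger sets too. Two $k$-sets $A,A'$ satisfy $G_{A\cap A'}=G_A+G_{A'}-G_{A\cup A'}$ and $|A\cap A'|\ge(2\eta-1)m$. Therefore
\begin{equation}\label{eq:overlap}
\|P_{A\cap A'}-I\|\le\frac{3\epsilon}{2\eta-1}=\bar\epsilon .
\end{equation}

Take $\Lambda=X^\top X$, with extreme eigenvalues $\mu\le M$. Let $z=\Lambda^{1/2}(w-w^*)$ and $\omega^2=2f(w^*)$. Then $V^\top V=I$, $V^\top(Xw-y)=z$ and $2f(w)=\|z\|^2+\omega^2$. Hence the error $E_t:=\|g_t-z_t\|$ satisfies
\[
E_t^2\le\bar\epsilon^2(\|z_t\|^2+\omega^2).
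\]

By \eqref{eq:overlap}, all pairs satisfy the hypothesis of Lemma~\ref{lem:stable}, and $\frac1{2M}\le\gamma_t\le\frac2\mu$ whenever a pair is stored. Apply that lemma at most $\sigma$ times, starting from $\gamma_t\Lambda$ with $K_1=8\gamma_tM$ and $K_2=8/(\gamma_t\mu)$. The condition number of $H_t$ is then at most
\[
64Q\exp(12\sigma\bar\epsilon^2)\le K:=65Q .
\]
This bound also holds when no pair is stored.

Let $\hat u=H_tg_t/\|H_tg_t\|$ and $\chi=\hat u^\top g_t\ge0$. If $g_t=0$, take any unit vector $\hat u$. Since $\|H_tg_t\|^2\le\|H_t\|\,g_t^\top H_tg_t$,
\[
\chi^2\ge\|g_t\|^2/K\ge\big(\tfrac12\|z_t\|^2-E_t^2\big)/K .
\]
The step is $z_{t+1}=z_t-s\chi\hat u$, where $s=\nu/\hat u^\top N_{D_t}\hat u$ lies in $[\nu/1.02,\ 5/4]$ because $\bar\epsilon\le\frac1{50}$. Using $\hat u^\top z_t\ge\chi-E_t$ and $2\chi E_t\le\chi^2/4+4E_t^2$, we get
\[
\|z_{t+1}\|^2\le\|z_t\|^2-s\big((2-s)\chi^2-2\chi E_t\big)
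\le\|z_t\|^2-\tfrac s2\chi^2+4sE_t^2
\le\Big(1-\frac s{4K}\Big)\|z_t\|^2+\tfrac92sE_t^2 .
\]
The hypothesis gives $\frac92\bar\epsilon^2\le\frac1{8K}$. With $\Xi=36K\bar\epsilon^2\omega^2$, we conclude that
\[
\|z_{t+1}\|^2-\Xi\le\Big(1-\frac s{8K}\Big)\big(\|z_t\|^2-\Xi\big).
\]
Since $\frac{s}{8K}\ge\frac{\nu}{600Q}$, the positive part of $\|z_t\|^2-\Xi$ is multiplied by at most $1-\frac\nu{600Q}$ in each iteration. Finally, $f(w_t)-f(w^*)=\frac12\|z_t\|^2$ and $\frac12\Xi\le2500\,\bar\epsilon^2Qf(w^*)$. \qed

\end{document}
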